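# RISK BOUNDS FOR HEAVY-TAILED DEPENDENT RESIDUAL FIELDS FROM ONE SCALAR INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) bound the excess risk of generalized Catoni estimation on a residual field with a dependency graph and a finite $q$-th moment, $q\in(1,2]$. Their proof uses Catoni's method: it bounds the score at a deterministic test point, then chooses that point and the tuning constants to satisfy a nonlinear inequality. We give a simpler proof that needs neither choice. One scalar inequality is evaluated at the estimator itself and multiplied over the sample. The score terms cancel, leaving a moment bound for the error, and Markov's inequality applies directly. The proof is self-contained and yields the full theorem, for the same estimator and every positive choice of the tuning constants. The moment bound also removes the support-size cost from the fractional-cover guarantee.

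## 1 INTRODUCTION

A predictor evaluated at $m$ coordinates of $n$ observations produces $nm$ losses, which may be dependent and heavy-tailed. Anonymous (2026) split these losses into classes of independent variables, of sizes $N_1,\dots,N_L$, and compute a Catoni mean in each class. Their main result, Theorem 1, controls the excess risk through the *evidence count*

$$N_{\mathrm{eff},q}(\mathcal C)=\left(\frac{nm}{\sum_{\ell=1}^L N_\ell^{1/q}}\right)^{q/(q-1)}. \tag{1}$$

Combining the classes is routine. The work lies within a single class, where the estimator is defined implicitly as a root. The usual argument shows that the score is probably negative at a test point $u$ above the mean. Its estimate contains a gain of order $u$ and a loss of order $u^q$. These must be balanced against each other, the moment bound and the confidence level.

This suggests a question:

*Can the error be read directly from the estimating equation?*

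It can. For the generalized Catoni score $\psi_q$, every real $w$ and every $u\ge0$,

$$(1+u)\,e^{\psi_q(w-u)}\le\left(1+\frac{w+|w|^q}{2}\right)^2. \tag{2}$$

The right side does not involve $u$, so $u$ may be the random estimation error. When we multiply over the sample, the exponentials have product one by the definition of the estimator. What remains bounds the error by a product of independent factors.

**Contributions.**

1. **A direct proof.** We derive the main theorem from equation 2, independence, and the Markov and union bounds. No Catoni envelope or deviation lemma is imported.
2. **Unrestricted constants.** The proof covers all positive tuning and confidence constants. One choice gives a leading constant below $11$ for every $q\in(1,2]$.
3. **Covers without a support-size cost.** As a by-product, the number of classes or cover sets can be removed from the logarithm.

## 2 RELATED WORK AND POSITIONING

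**Catoni estimation.** The estimator and the test-point argument originate with Catoni (2012). So does an idea on which we rely: a logarithmic score turns a sum into a product whose expectation involves only low moments. Chen et al. (2021) introduced $\psi_q$ and extended the argument to $q<2$. Bhatt et al. (2022) improved the constants, and Wang and Ramdas (2023) developed sequential versions. Appendix A of Anonymous (2026) is the shortest earlier proof we know of the class-wise bound needed here.

**Pointwise majorants and direct error bounds.** The closest relatives of equation 2 that we know appear in two recent papers. Van Parys and Zwart (2026) majorize an exponentiated score by an affine function of the observation and its moment function, with coefficients optimized for a fixed error margin. Rubtsov (2026) controls an estimator with a fitted scale through products of quadratic factors, using computer-verified inequalities. Our majorant serves all margins at once. For other direct analyses of M-estimators, see the deterministic inequalities of Kuchibhotla (2018) and the influence-function comparison of Mathieu (2022).

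**Graph covers.** Decomposing a dependent sum along a fractional cover is the method of Janson (2004), who recombines the pieces with Hölder's inequality. Our use of Minkowski's inequality in Theorem 2 is the moment version of that idea.

**Positioning.** The setting, the evidence count and the form of Theorem 1 belong to Anonymous (2026), and we keep their final aggregation over classes. We replace the analysis within a class, as summarized in Table 1.

Table 1: Two routes to the class-wise bound.

| Step | Test-point argument | Present argument |
|---|---|---|
| Pointwise input | Catoni envelope, then a power inequality to separate observation and shift | Equation 2 |
| From score to root | Select a test point and use monotonicity | Score terms cancel |
| Error radius | Solve an inequality in $u$ and $u^q$ | Read off from Markov's inequality |
| Tuning constants | Chosen jointly with the radius | Arbitrary |

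## 3 RESIDUAL FIELDS AND THE ESTIMATOR

### 3.1 Risk and dependence

We adopt the model of Anonymous (2026). For $v\in[n]\times[m]$ and $\theta\in\Theta$, let $X_v(\theta)$ be a nonnegative integrable loss, and put

$$R(\theta)=\frac1{nm}\sum_v\mathbb EX_v(\theta),\qquad R^*=\inf_{\theta\in\Theta}R(\theta).$$

Fix a finite set $\Theta_\eta\subset\Theta$ of size $M_\eta$, with approximation gap $\omega(\eta)=\min_{\Theta_\eta}R-R^*$.

**Definition 1 (Valid graph and coloring).** A graph on $[n]\times[m]$ is *valid* if $(X_v(\theta))_{v\in A}$ and $(X_v(\theta))_{v\in B}$ are independent for each $\theta$ whenever $A$ and $B$ are disjoint and joined by no edge. A *coloring* $\mathcal C=\{D_1,\dots,D_L\}$ partitions the vertices into nonempty sets containing no edge. We write $N_\ell=|D_\ell|$.

Splitting off one vertex at a time shows that, for fixed $\theta$, the losses in an edge-free set are mutually independent. They need not share a law or a mean.

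### 3.2 Generalized Catoni estimation

Let $q\in(1,2]$, $a_q=(q-1)/q$, and

$$g(x)=1+x+\frac{x^q}{q}\quad(x\ge0),\qquad \psi_q(x)=\operatorname{sign}(x)\log g(|x|)\quad(x\in\mathbb R).$$

The score $\psi_q$ is odd, continuous and strictly increasing, so each estimating equation below has exactly one root. With $R_\ell(\theta)=N_\ell^{-1}\sum_{v\in D_\ell}\mathbb EX_v(\theta)$, assume that for some $V_q>0$,

$$\frac1{N_\ell}\sum_{v\in D_\ell}\mathbb E|X_v(\theta)-R_\ell(\theta)|^q\le V_q\qquad\text{for all }\theta,\ell. \tag{3}$$

Let $\Lambda=\log(2LM_\eta/\delta)$. For constants $c,\kappa>0$, denoted $c_{\alpha,q}$ and $c_{\mathrm{conf},q}$ in the source, the tuning and the confidence condition are

$$\alpha_\ell=c\left(\frac{\Lambda}{N_\ell V_q}\right)^{1/q},\qquad \Lambda\le\kappa\min_\ell N_\ell. \tag{4}$$

Let $\widehat R_\ell(\theta)$ be the root $z$ of $\sum_{v\in D_\ell}\psi_q\{\alpha_\ell(X_v(\theta)-z)\}=0$, and set

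$$\widehat R(\theta)=\sum_{\ell=1}^L\frac{N_\ell}{nm}\widehat R_\ell(\theta),\qquad \widehat\theta_\eta\in\arg\min_{\theta\in\Theta_\eta}\widehat R(\theta).$$

## 4 A MOMENT BOUND AND RISK GUARANTEES

**Lemma 1 (Moment bound for the root).** *Let $Y_1,\dots,Y_N$ be independent, with $\mu=N^{-1}\sum_i\mathbb EY_i$ and $N^{-1}\sum_i\mathbb E|Y_i-\mu|^q\le V$. For every $\alpha>0$, the root $\widehat\mu$ of $\sum_i\psi_q\{\alpha(Y_i-z)\}=0$ satisfies*

$$\mathbb E\big[(1+\alpha|\widehat\mu-\mu|)^{N/2}\big]\le 2e^{N\alpha^qV/2}.$$

The lemma follows by multiplying equation 2 over the sample. Appendix A proves both.

**Theorem 1 (Master bound of Anonymous (2026), for arbitrary constants).** *Let $\mathcal C$ be a coloring of a valid graph, let $c,\kappa>0$ and $0<\delta<1$, and assume equations 3 and 4. With probability at least $1-\delta$,*

$$R(\widehat\theta_\eta)-R^*\le\omega(\eta)+C_qV_q^{1/q}\left(\frac{\log(2LM_\eta/\delta)}{N_{\mathrm{eff},q}(\mathcal C)}\right)^{a_q},\qquad C_q=\frac{2\big(e^{(2+c^q)\kappa}-1\big)}{c\kappa}.$$

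*Moreover, $N_{\mathrm{eff},q}(\mathcal C)\ge nm/L$.*

Appendix B obtains this from Lemma 1 by Markov's inequality and summation over classes. If $c$ and $\kappa$ depend only on $q$, so does $C_q$. The original theorem therefore follows whichever values its unspecified tuning constants take. For example, $c=1$ and $\kappa=1/3$ give $C_q=6(e-1)<11$.

The envelope argument cannot give this range of constants. Each of its factors $1+x+|x|^q/q$ is at least $1/q$, so its tail bound for $N$ variables is at least $q^{-N}$. It reaches $e^{-\Lambda}$ only if $\Lambda/N\le\log q$, and this threshold vanishes as $q\downarrow1$.

### 4.1 Fractional covers without a support-size cost

**Definition 2 (Exact cover).** An *exact cover* $\lambda$ consists of nonempty edge-free sets $I_1,\dots,I_S$ and weights $\lambda_j>0$ such that $\sum_{j:v\in I_j}\lambda_j=1$ for every vertex $v$. Its evidence count is

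$$N^{\mathrm{frac}}_{\mathrm{eff},q}(\lambda)=\left(\frac{nm}{\sum_j\lambda_j|I_j|^{1/q}}\right)^{1/a_q}.$$

**Theorem 2 (Support-free fractional bound).** *Let $\lambda$ be an exact cover of a valid graph, and assume equation 3 with each $I_j$ in place of $D_\ell$. Let $0<\delta<1/2$ and*

$$\log(2M_\eta/\delta)\le p\le\tfrac12\min_j|I_j|.$$

*Let $\widehat R_j$ be the Catoni mean on $I_j$ with $\alpha_j=\{p/(|I_j|V_q)\}^{1/q}$, and let $\widehat\theta_{\eta,\lambda}$ minimize $\widehat R_\lambda=(nm)^{-1}\sum_j\lambda_j|I_j|\widehat R_j$ over $\Theta_\eta$. With probability at least $1-\delta$,*

$$R(\widehat\theta_{\eta,\lambda})-R^*\le\omega(\eta)+18\,V_q^{1/q}\left(\frac{p}{N^{\mathrm{frac}}_{\mathrm{eff},q}(\lambda)}\right)^{a_q}.$$

Taking $p=\log(2SM_\eta/\delta)$ gives Theorem 2 of Anonymous (2026) with explicit constants. Taking $p=\log(2M_\eta/\delta)$ removes $S$ from the tuning, the confidence condition and the bound. Since a coloring is an exact cover, the same retuning removes $L$ from the logarithm in Theorem 1. The proof, in Appendix C, is not needed for Theorem 1.

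## 5 ASSUMPTIONS AND SCOPE

As in the source, the graph, the coloring or cover, the candidate set, $q$ and $V_q$ are fixed in advance. Equation 2 uses the explicit score $\psi_q$, which is the score of the source theorem. The test-point argument also applies to other monotone scores within Catoni's envelope, and we make no claim about those.

Our constants are not sharp. For $q=2$, $c=\sqrt2$ and $\kappa\to0$, the class-wise constant $C_q/2$ tends to $2\sqrt2$, twice that of Catoni (2012).

## 6 CONCLUSION

A majorant that does not depend on the shift can be evaluated at the Catoni root itself. This turns the estimating equation into a moment bound for the error. The evidence-count guarantee then follows with no test point to choose and no constants to balance.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs. They use no computation and assume no result from the references.

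## REFERENCES

Anonymous. The statistical value of resolution in heavy-tailed dependent residual fields. Manuscript under review for ICLR 2027, 2026.

Sujay Bhatt, Guanhua Fang, Ping Li, and Gennady Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. In *International Conference on Machine Learning*, PMLR 162:1925–1944, 2022.

Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

Peng Chen, Xinghu Jin, Xiang Li, and Lihu Xu. A generalized Catoni's M-estimator under finite α-th moment assumption with $\alpha\in(1,2)$. *Electronic Journal of Statistics*, 15(2):5523–5544, 2021.

Svante Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

Arun Kumar Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

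Timothée Mathieu. Concentration study of M-estimators using the influence function. *Electronic Journal of Statistics*, 16(1), 2022. arXiv:2104.04416.

Bogdan Rubtsov. Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049, 2026.

Bart P. G. van Parys and Bert Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

Hongjian Wang and Aaditya Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 2023. arXiv:2202.01250.

## A THE SCALAR INEQUALITY AND THE MOMENT BOUND

**Proof of equation 2.** Put $h=w+|w|^q$.

If $w\ge u$, the left side is $(1+u)\,g(w-u)$. Its two factors sum to $2+w+(w-u)^q/q\le2+h$, so their product is at most $(1+h/2)^2$.

If $w<u$, the left side is $(1+u)/g(u-w)$. We bound it by $1+h$, which is at most $(1+h/2)^2$.

- If $h\ge0$, then $(1+h)\,g(u-w)\ge g(u-w)+h\ge1+u-w+h\ge1+u$.
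- If $h<0$, then $w=-a$ with $0<a<1$. By convexity, $(a+u)^q/q\ge a^{q-1}u\ge au$, so $g(u+a)\ge(1+u)(1+a)$. The left side is therefore at most $1/(1+a)\le1-a+a^2\le1-a+a^q=1+h$. ∎

**Proof of Lemma 1.** Put $W_i=\alpha(Y_i-\mu)$, $U=\alpha|\widehat\mu-\mu|$, and

$$\Pi_\pm=\prod_{i=1}^N\left(1+\frac{\pm W_i+|W_i|^q}{2}\right).$$

All factors are positive because $|w|\le1+|w|^q$. Since $\psi_q$ is odd, the estimating equation reads $\sum_i\psi_q(\sigma W_i-U)=0$, where $\sigma=+1$ if $\widehat\mu\ge\mu$ and $\sigma=-1$ otherwise. Apply equation 2 with $w=\sigma W_i$ and $u=U$, multiply over $i$, and take square roots. For every sample,

$$(1+U)^{N/2}\le\Pi_\sigma\le\Pi_++\Pi_-.$$

Independence, $1+x\le e^x$ and $\sum_i\mathbb EW_i=0$ give

$$\mathbb E\Pi_\pm\le\exp\Big(\tfrac12\sum_i\mathbb E|W_i|^q\Big)\le e^{N\alpha^qV/2}.\qquad∎$$

## B PROOF OF THE MASTER THEOREM

Put $b=2+c^q$ and $U_\ell(\theta)=\alpha_\ell|\widehat R_\ell(\theta)-R_\ell(\theta)|$. Since $N_\ell\alpha_\ell^qV_q=c^q\Lambda$, Lemma 1 and Markov's inequality give

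$$\Pr\left\{(1+U_\ell(\theta))^{N_\ell/2}>e^{b\Lambda/2}\right\}\le2e^{-\Lambda}=\frac{\delta}{LM_\eta}.$$

Hence, with probability at least $1-\delta$, for all $\ell$ and all $\theta\in\Theta_\eta$,

$$U_\ell(\theta)\le e^{b\Lambda/N_\ell}-1\le\frac{e^{b\kappa}-1}{\kappa}\cdot\frac{\Lambda}{N_\ell}.$$

The second inequality uses convexity and $\Lambda/N_\ell\le\kappa$. Divide by $\alpha_\ell$ and sum with weights $N_\ell/(nm)$ to obtain

$$|\widehat R(\theta)-R(\theta)|\le\frac{C_q}{2}V_q^{1/q}\Lambda^{a_q}\,\frac{\sum_\ell N_\ell^{1/q}}{nm}=\frac{C_q}{2}V_q^{1/q}\left(\frac{\Lambda}{N_{\mathrm{eff},q}(\mathcal C)}\right)^{a_q}=:\Delta.$$

On this event,

$$R(\widehat\theta_\eta)\le\min_{\Theta_\eta}\widehat R+\Delta\le\min_{\Theta_\eta}R+2\Delta=R^*+\omega(\eta)+2\Delta. \tag{5}$$

Finally, Jensen's inequality gives $\sum_\ell N_\ell^{1/q}\le L(nm/L)^{1/q}$, which by equation 1 is equivalent to $N_{\mathrm{eff},q}(\mathcal C)\ge nm/L$. ∎

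## C FRACTIONAL-COVER PROOF

Fix $\theta\in\Theta_\eta$ and suppress it from the notation. Let $R_j$ be the average expected loss on $I_j$, and put $U_j=\alpha_j|\widehat R_j-R_j|$ and $r_j=|I_j|/(2p)\ge1$. Bernoulli's inequality gives $r_jU_j\le(1+U_j)^{r_j}$, so Lemma 1 yields $\mathbb E[(r_jU_j)^p]\le2e^{p/2}$. Equivalently,

$$\|\widehat R_j-R_j\|_{L^p}\le2^{1/p}\cdot2\sqrt e\,V_q^{1/q}\left(\frac{p}{|I_j|}\right)^{a_q}.$$

Exactness of the cover gives $R=(nm)^{-1}\sum_j\lambda_j|I_j|R_j$. Since $p>\log4>1$, Minkowski's inequality applies:

$$\|\widehat R_\lambda-R\|_{L^p}\le2^{1/p}B,\qquad B=2\sqrt e\,V_q^{1/q}\left(\frac{p}{N^{\mathrm{frac}}_{\mathrm{eff},q}(\lambda)}\right)^{a_q}.$$

By Markov's inequality, $\Pr\{|\widehat R_\lambda-R|>eB\}\le2e^{-p}\le\delta/M_\eta$. A union bound over $\Theta_\eta$ and the comparison in equation 5 bound the excess risk by $\omega(\eta)+2eB$ with probability at least $1-\delta$. Since $4e^{3/2}<18$, Theorem 2 follows. ∎
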